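# Parallel Proximal Optimization with Small Blocks: The Optimal Exponent Is 1/2 − 1/b

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small coordinate blocks and sparse data are the two properties that asynchronous proximal methods use to parallelize regularized empirical risk minimization. We determine how far they can reduce the number of sequential oracle rounds, over all algorithms. Suppose that the regularizer separates over blocks of fixed size $b\ge2$ and that the smooth part has condition number $\kappa$. Acceleration gives about $\sqrt\kappa$ proximal calls. We prove that the optimal number is $\kappa^{1/2-1/b+o(1)}$, up to polylogarithmic factors in the dimension and the accuracy. For $b\ge3$ our bounds match up to polylogarithmic factors alone. The algorithm is deterministic, and the lower bound holds for all randomized algorithms. The same exponent governs the number of parallel passes over data in which every loss depends on $b$ coordinates.

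## 1 Introduction

We study regularized empirical risk minimization (R-ERM),
$$\min_{x\in\mathbb R^d}P(x)=F(x)+R(x)=\frac1n\sum_{i=1}^nf_i(x)+\sum_{j=1}^mR_j(x_j).\tag{1}$$
Here $F$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. The vector $x$ is divided into blocks $x_1,\dots,x_m$ of size at most $b$, and each $R_j$ is convex and possibly non-smooth.

In the parallel architecture of Meng et al. (2017), workers compute gradients and a master applies the proximal mapping. The master can treat different blocks simultaneously. Meng et al. identify two sources of parallel speedup: sparse data, for Async-ProxSVRG, and small blocks, for Async-ProxSVRCD. They measure speedup against the sequential version of the same algorithm. This leaves a more basic question open: *with arbitrarily many workers, how many sequential rounds are necessary, and do small blocks or sparse data reduce that number?*

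The standard benchmark is the $O(\sqrt\kappa\log(1/\epsilon))$ rounds of accelerated proximal gradient descent. It is optimal when the unknown functions may depend on many coordinates. We show that it is not optimal for any fixed block size, and we find the exponent that replaces $1/2$.

| block size $b$ | $1,2$ | $3$ | $4$ | $6$ | $10$ | $b\to\infty$ |
|---|---|---|---|---|---|---|
| optimal exponent of $\kappa$ | $0$ | $1/6$ | $1/4$ | $1/3$ | $2/5$ | $1/2$ |

For $b\ge3$ our results are as follows. Tildes hide polylogarithmic factors.

1. A deterministic algorithm solves (1) with $\tilde O(\kappa^{1/2-1/b})$ proximal calls (Theorem 4.1).
2. Every randomized algorithm needs $\tilde\Omega(\kappa^{1/2-1/b})$ calls, even if it knows $F$ completely (Theorem 4.3).
3. Suppose that every $L$-smooth loss depends on $b$ coordinates, every coordinate occurs in at most a fraction $\Delta$ of the losses, and the regularizer is known and $\mu$-strongly convex. Then the optimal number of parallel passes over the data is $\tilde\Theta((1+\Delta L/\mu)^{1/2-1/b})$ (Corollaries 4.2 and 4.4).

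The exponent has a geometric origin. Near a good approximate solution, the part of $R_j$ that matters resembles a convex cone in $\mathbb R^b$. The boundary rays of such a cone form a set of dimension $b-2$, so about $\delta^{-(b-2)/2}$ queries describe it to accuracy $\delta$. We show that, given this description, about $\delta\sqrt\kappa$ further rounds suffice. The two costs add, and they balance at $\kappa^{1/2-1/b}$.

These are oracle complexity results. As with the center-of-gravity method, computation between oracle calls is not charged.

Section 2 gives the model and earlier work. Section 3 describes the algorithm. Section 4 states the bounds and sketches their proofs, and Section 5 concludes. The appendices contain the full proofs.

## 2 Background

### 2.1 Proximal Calls and Passes

In a *proximal call*, the master chooses $\eta>0$ and $w\in\mathbb R^d$ and receives $q=\mathrm{prox}_{\eta R}(w)$. It thereby also obtains $g=(w-q)/\eta\in\partial R(q)$. We call such a pair $(q,g)$ a *graph point*. One call makes one query to every block. When we count proximal calls, $F$ is known and $R$ is accessible only in this way.

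In a *pass*, every loss $f_i$ is evaluated once, with its gradient, at a point that the master chooses for it. When we count passes, $R$ and the supports of the losses are known, and the losses are accessible only in this way.

We pad blocks with dummy coordinates so that all have the same size $b\ge2$, and we take $\kappa\ge2$. Implied constants depend only on $b$.

### 2.2 The Fixed-Point Form

Put $\gamma=\kappa^{-1/2}$. After dividing $P$ by $\sqrt{\mu L}$, we have $\mu=\gamma$ and $L=1/\gamma$. For a pair $z=(x,y)$, write $u=x+y$ and $v=x-y$. Then
$$\|z\|^2=\tfrac12(\|u\|^2+\|v\|^2),\qquad \langle x,y\rangle=\tfrac14(\|u\|^2-\|v\|^2).\tag{2}$$

The condition $y\in\partial R(x)$ is equivalent to $v=N(u)$, where $N=2\,\mathrm{prox}_R-I$ is nonexpansive. The condition $y=-\nabla F(x)$ is equivalent to $u=\Gamma(v)$, where $\Gamma=2\,\mathrm{prox}_F-I$ is $\frac{1-\gamma}{1+\gamma}$-Lipschitz (Giselsson and Boyd 2017). The optimal pair $z^*=(x^*,-\nabla F(x^*))$ therefore satisfies $u^*=\Gamma(N(u^*))$. It suffices to solve the following problem repeatedly.

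**Halving problem.** We are given a $(1-\gamma)$-Lipschitz map $\Gamma$, a point $u_0$ and a radius $r\ge\|u_0-u^*\|$, where $u^*$ is the fixed point of $\Gamma\circ N$. The task is to find a point within $r/2$ of $u^*$.

Let $\mathcal C(\gamma)$ be the worst-case number of calls needed for this problem. Plain iteration of $\Gamma\circ N$ gives $\mathcal C(\gamma)\le\lceil1/\gamma\rceil$.

### 2.3 Existing Complexity Analysis

Meng et al. (2017) parallelize ProxSVRG (Xiao and Zhang 2014) and ProxSVRCD (Zhao et al. 2014). Later work gave lock-free proximal methods for sparse data (Pedregosa, Leblond, and Lacoste-Julien 2017), tight delay bounds for coordinate descent (Cheung, Cole, and Tao 2021), and accelerated asynchronous variance reduction (Zhou, So, and Cheng 2021). These bounds all depend on the condition number through at least its square root. The square-root lower bounds for gradient and proximal oracles (Woodworth and Srebro 2016) use components of growing dimension.

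The closest work is that of Dong et al. (2022). They minimize a sum of low-dimensional convex functions with a number of subgradient evaluations that is nearly linear in the total support size. Their evaluations are chosen one after another, so the resulting bound on rounds is $\tilde O(mb)$.

For scalar blocks, scaling and iterative refinement are known to give logarithmically many phases in several settings (Hochbaum and Shanthikumar 1990; Adil et al. 2019). We claim no novelty for $b=1$. For $b\ge3$, we know of no earlier bound with exponent below $1/2$ and polylogarithmic dependence on $m$.

We borrow several classical ideas:

- Our counting argument is modeled on Dudley's (1974) approximation of convex bodies.
- Our block models are variants of the function of Fitzpatrick (1988).
- We regularize fixed-point problems as Browder (1967) does.
- Our potential is built from the Tsallis entropy, which is familiar from online learning (Audibert and Bubeck 2009).
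- The lower bound combines pointer chasing (Nisan and Wigderson 1993), parity secret sharing, and the interpolation theorem of Taylor, Hendrickx, and Glineur (2017).

## 3 A Proximal Algorithm with Exploration and Elimination

The algorithm for the halving problem has a parameter $\delta\in[\gamma,1]$ and three phases. Put $\nu=10^{-6}\gamma/m$.

*Recentering.* The map $\Gamma_\delta=(1-\delta)\Gamma+\delta u_0$ is $(1-\delta)$-Lipschitz. Let $u_\delta$ be the fixed point of $\Gamma_\delta\circ N$. Starting from $u_0$ and radius $2r$, solve $\lceil\log_2(4/\delta)\rceil$ halving problems for $\Gamma_\delta$. This gives a point $u'$ within $\delta r/2$ of $u_\delta$.

One call at $u'$, with $\eta=1$, gives a graph point $z'=(x',y')$. Change variables by $z\mapsto(z-z')/(2r)$. Then $\Gamma$ keeps its Lipschitz constant, and $R_j$ becomes
$$h_j(x)=\frac{R_j(x'_j+2rx)-R_j(x'_j)-2r\langle y'_j,x\rangle}{4r^2}.$$
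Both $h_j$ and its conjugate $h_j^*$ are nonnegative and vanish at $0$. A proximal call for $\sum_jh_j$ costs one call for $R$. The other two phases use these variables.

*Exploration.* Each block keeps a finite set $\mathcal D$ of graph points of $h_j$, initially $\{(0,0)\}$, and two models:
$$A(x)=\max_{(q,g)\in\mathcal D}\langle x-q,g\rangle,\qquad B(y)=\max_{(q,g)\in\mathcal D}\langle q,y-g\rangle.$$
The aim is the inequality
$$\langle x,y\rangle\le4A(x)+4B(y)+\zeta\|x\|\|y\|+\nu\qquad\text{for all }\|x\|,\|y\|\le2.\tag{3}$$
It is trivial for $\zeta=1$. We enforce it in stages $\zeta=\frac12,\frac14,\dots$, stopping once $\zeta\le\delta$.

In each stage, go through all pairs $a,c\in[\nu/2,2]$ of powers of two, and repeat the following steps.

1. Find a pair $(x,y)$ that violates (3) and has $\|x\|\in(a/2,a]$ and $\|y\|\in(c/2,c]$. If there is none, move to the next $(a,c)$.
2. In the rescaled variables $(x/a,y/c)$, *probe* at half of this pair.
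3. Add the resulting graph point to $\mathcal D$.

A probe is a short bisection along a ray, specified in Lemma 6.2. Rescaling corresponds to the step $\eta=a/c$, so all blocks can share the same calls. The models are frozen at the end of this phase.

*Elimination.* Call $z=(x,y)\in\mathbb R^{2b}$ *plausible* for block $j$ if $\|z\|\le2$ and $A(x)+B(y)\le\langle x,y\rangle$. Fix a $(\nu/100)$-net in the unit ball of $\mathbb R^{2b}$ with at most $M=(300/\nu)^{2b}$ points. Let $Z_j$ consist of the net points within $\nu/100$ of a plausible point. Define
$$W(z)=\langle x,y\rangle+\delta\|z\|^2+\nu,\qquad\beta=1/\ln M.$$

The master maintains a probability vector $\pi_j$ on each $Z_j$. Expectations refer to $z_j\sim\pi_j$, and bars denote means. Put
$$w_j=\mathbb E\,W(z_j),\qquad G_j=\sum_{z}\pi_j(z)^{1-\beta},\qquad V(\pi)=\mathbb E\|v-\bar v\|^2.$$
The tuple $\pi=(\pi_j)$ is *feasible* if
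$$\sum_jw_j\le3\delta,\qquad \mathbb E\|u-\Gamma(p)\|^2\le(1-\gamma)^2\,\mathbb E\|v-p\|^2+m\nu\quad\text{for all }\|p\|\le3.\tag{4}$$
These constraints are linear in $\pi$, because squared norms are sums over blocks. The master maximizes the potential
$$\Psi(\pi)=\sum_j\Big(\sum_zW(z)\pi_j(z)^{1-\beta}+w_j^{1-\beta}G_j^{\beta}\Big)+10^5\delta\,V(\pi).\tag{5}$$

> **Algorithm 1** (one halving)
>
> 1. Recenter.
> 2. Explore all blocks in parallel, and form the sets $Z_j$.
> 3. Let $\pi$ maximize $\Psi$ among the feasible tuples.
> 4. If $V(\pi)\le10^{-3}$, return $\Gamma(\bar v)$ in the original variables.
> 5. In all blocks in parallel, probe at $(\bar x_j,\bar y_j)$ with tolerance $\nu$, obtaining $(q_j,g_j)$. If $\langle\bar x_j,\bar y_j\rangle\le\nu$, use $(q_j,g_j)=(0,0)$ instead.
> 6. Delete from $Z_j$ every $(x,y)$ with $\langle x-q_j,y-g_j\rangle<-\nu$. Go to line 3.

## 4 Convergence Analysis

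### 4.1 Upper Bounds

**Assumption 1** (Convexity). $R=\sum_{j=1}^mR_j$, where each $R_j$ is a proper closed convex function on $\mathbb R^b$.

**Assumption 2** (Smoothness). $F$ is $L$-smooth and $\mu$-strongly convex, with $L/\mu=\kappa$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Given $x_0$, a radius $r\ge\|x_0-x^*\|$ and $\epsilon\in(0,\frac12]$, a deterministic algorithm finds $\hat x$ with $\|\hat x-x^*\|\le\epsilon r$. For $b\ge3$ it uses*
$$O\big(\kappa^{1/2-1/b}\,\log^6(m\kappa)\,\log(\kappa/\epsilon)\big)$$
*proximal calls. For $b\le2$ it uses $\kappa^{o(1)}\log^5(m\kappa)\log(\kappa/\epsilon)$ calls.*

**Proof Sketch of Theorem 4.1.**

*Step 1.* After recentering, the solution has total weight $\sum_jW(z_j^*)=O(\delta)$.

*Step 2.* Exploration costs $\tilde O(\delta^{-(b-2)/2})$ calls. Afterwards, a candidate can violate monotonicity against a new graph point only by a constant times the sum of their weights.

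*Step 3.* While $V(\pi)$ is large, (4) forces the total covariance of $x$ and $y$ to be $-\Omega(\gamma)$. By Step 2, the next probe deletes candidates of total weighted probability $\Omega(\gamma)$.

*Step 4.* Each such deletion lowers $\Psi$ by $\tilde\Omega(\gamma)$, and the range of $\Psi$ is $O(\delta)$. Elimination therefore costs $\tilde O(\delta/\gamma)$ calls. We choose $\delta=\gamma^{2/b}$.

**Remark.** One more proximal gradient step from $\hat x$ gives objective error at most $\frac L2\epsilon^2r^2$. The theorem does not require the $R_j$ to be smooth or polyhedral.

The losses and the regularizer can exchange roles.

**Assumption 3** (Data Sparsity). Each $f_i$ is convex and $L$-smooth and depends on a known set of at most $b$ coordinates. Each coordinate belongs to at most $\Delta n$ of these sets. The regularizer is known, proper, closed and $\mu$-strongly convex. It need not be separable.

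**Corollary 4.2.** *Let Assumption 3 hold, and put $\kappa=2+\Delta L/\mu$. The guarantee of Theorem 4.1 is attained in $\kappa^{1/2-1/b}\,\mathrm{polylog}(n\kappa/\epsilon)$ passes if $b\ge3$, and in $\kappa^{o(1)}\mathrm{polylog}(n\kappa/\epsilon)$ passes if $b\le2$.*

### 4.2 Lower Bounds

**Theorem 4.3.** *Fix $b\ge3$. For every sufficiently large $\kappa$ there are a function $F$ and a distribution over regularizers $R$, satisfying Assumptions 1 and 2 with $m=\exp(O(\log^2\kappa))$, and an integer*
$$T=\Omega\big(\kappa^{1/2-1/b}/\log^3\kappa\big),$$
*with the following property. The norm $\|x^*\|$ is the same for all these regularizers. Any randomized algorithm that knows $F$ and makes at most $T$ proximal calls achieves $\|\hat x-x^*\|\le\frac12\|x^*\|$ with probability at most $1/5$.*

**Proof Sketch of Theorem 4.3.**

*Step 1.* Each $R_j$ is the indicator of a cone that stores $\Theta(T)$ random signs on its boundary, at depth $\rho^2\asymp T^{-2/(b-2)}$. A projection reads only $O(1)$ of these signs.

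*Step 2.* The blocks form $\Theta(T)$ layers. Each layer stores a pointer to the relevant signs of the next layer. Secret sharing makes reads of a layer useless until the pointer to it is known.

*Step 3.* We prescribe a primal–dual solution for every instance. Two instances whose pointers differ gain a positive cross product at the first difference. They lose little afterwards, because their solutions share few nonzero blocks. Interpolation then gives one function $F$ that fits all instances, with $\sqrt\kappa=\tilde O(T/\rho^2)$.

**Remark.** On these instances $\log m=O(\log^2\kappa)$, so the two theorems match up to a power of $\log\kappa$. The lower bound also holds if every block may use its own step size.

**Corollary 4.4.** *Fix $b\ge3$. Under Assumption 3, with $\Delta L/\mu\le\kappa$ and $n=\exp(O(\log^2\kappa))$, any randomized algorithm that achieves $\|\hat x-x^*\|\le\frac14\|x^*\|$ with probability above $1/5$ on every instance needs $\Omega(\kappa^{1/2-1/b}/\log^3\kappa)$ passes.*

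## 5 Conclusion

Small blocks and sparse losses change the exponent in the round complexity of R-ERM. The optimal exponent is $\frac12-\frac1b$ for $b\ge2$, so polynomial dependence on the condition number first appears at block size three.

Our constants grow at least exponentially with $b$. The master's concave program has $m(m\kappa)^{O(b)}$ variables, and we have not analyzed its arithmetic cost or run experiments. It remains open whether the same exponent can be reached with nearly linear work per round. The exact complexity when $b$ grows with $\kappa$ is also open.

## 6 Appendices

### 6.1 Proof of Theorem 4.1

**Lemma 6.1** (Recentering). *In the new variables, $\|u^*\|\le1$, $\|v^*\|\le1$ and $\langle x^*,y^*\rangle\le\delta$.*

*Proof.* Work in the old variables. Put $d_1=\|u_\delta-u^*\|$ and $d_2=\|N(u_\delta)-v^*\|\le d_1$. The fixed-point equations give $d_1\le(1-\delta)d_2+\delta r$. Hence $d_1\le r$ and $d_1-d_2\le\delta r$. In particular $\|u_0-u_\delta\|\le2r$, so the starting radius is valid.

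Replacing $u_\delta$ by $u'$ changes each distance by at most $\delta r$. Thus $\|u'-u^*\|$ and $\|v'-v^*\|$ are at most $2r$ and differ by at most $3\delta r$. By (2), $\langle x^*-x',y^*-y'\rangle\le3\delta r^2$. Dividing lengths by $2r$ proves the claim. ∎

The next two lemmas concern one block, with function $h=h_j$. By monotonicity, every graph point satisfies $\langle q,g\rangle\ge0$.

**Lemma 6.2** (Probe). *Let $z=(x,y)$ with $\|x\|,\|y\|\le1$, and let $0<\tau\le\sigma:=\langle x,y\rangle$. With $O(\log(2/\sigma))$ calls of step $1$, one can find a graph point $\hat z=(q,g)$ such that, with $S=\langle x,g\rangle+\langle q,y\rangle$,*

1. *$\|\hat z\|\le2\|z\|$ and $\langle q,g\rangle\le3\sigma$;*
2. *$\langle x-q,y-g\rangle\le\tau$;*
3. *$S>0$, and $\|\hat z-\alpha z\|^2\le3S$ for some $\alpha\in[\sigma/(2S),1]$.*

*This remains true if each answer is replaced by a graph point within $\tau/100$ of it.*

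*Proof.* For $\alpha\in[0,1]$, let $(q_\alpha,g_\alpha)$ be the graph point with $q_\alpha+g_\alpha=\alpha(x+y)$. By monotonicity, it is $\|x+y\|$-Lipschitz in $\alpha$ and has norm at most $\|x+y\|\le\sqrt2\|z\|$. Thus $D(\alpha)=\langle q_\alpha,g_\alpha\rangle$ is $4$-Lipschitz, with $D(0)=0$.

If the observed value of $D(1)$ is at most $7\sigma/4$, take $\alpha=1$. Otherwise bisect until the observed value lies in $[5\sigma/4,7\sigma/4]$. Observed values are within $\sigma/30$ of the true ones. So this takes $O(\log(2/\sigma))$ calls and gives $D:=D(\alpha)\le2\sigma$, with either $\alpha=1$ or $D\ge\sigma$.

For the exact point we have $\alpha x-q=-(\alpha y-g)$. Therefore
$$\alpha S-\alpha^2\sigma-D=\tfrac12\|\hat z-\alpha z\|^2\ge0.$$
In both cases this gives $S\ge\alpha\sigma+D/\alpha\ge\sigma+D$. Consequently
$$\langle x-q,y-g\rangle=\sigma+D-S\le0,\qquad\alpha\ge\sigma/S,\qquad\|\hat z-\alpha z\|^2\le2S.$$
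Moving $\hat z$ by $\tau/100$ changes each of the inner-product expressions by at most $\tau/25$. The slack in the statement absorbs this. ∎

**Lemma 6.3** (Exploration). *Exploration establishes (3) with $\zeta=\delta$ in $O(\delta^{-(b-2)/2}\log^5(1/\nu))$ calls. Every graph point of norm at most $2$ is plausible.*

*Proof.* For a graph point we have $0\le h(q)\le\langle q,g\rangle$. It follows that $0\le A\le h$ and $0\le B\le h^*$. The second claim now follows from $h(x)+h^*(y)=\langle x,y\rangle$ on the graph.

The models only increase, so an inequality that has been enforced stays valid. Fix a stage $\zeta$ and a pair $(a,c)$. We bound the number of probes for this pair. Work in the rescaled variables, in which all inner products and models are divided by $ac$. Put $\xi=\zeta+\nu/(ac)$. Let $A_0,B_0$ be the models at the start of the stage. The previous stage gives
$$\langle x,y\rangle\le4A_0(x)+4B_0(y)+2\xi\qquad\text{for }\|x\|,\|y\|\le1.\tag{6}$$

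Let $(x_k,y_k)$ be the successive violating pairs, and put $\sigma_k=\langle x_k,y_k\rangle$. Their norms lie in $(\frac12,1]$. With the models current at step $k$,
$$\sigma_k>4A(x_k)+4B(y_k)+\xi/4.\tag{7}$$
We probe at $(x_k,y_k)/2$ with tolerance $\sigma_k/16$ and obtain $(q_k,g_k)$. Put $D_k=\langle q_k,g_k\rangle$.

Group the indices into classes according to $\sigma_k\in[s,2s)$, where $s=2^l\xi/4$ and $l\ge0$. There are $O(\log(2/\delta))$ classes, and each has $s\ge\delta/8$. We show that a class has $O(s^{-(b-2)/2})$ members.

*Upper bounds on cross products.* Let $i,k$ be in the class. By (7), $A_0(x_k)$ and $B_0(y_k)$ are at most $s/2$. By Lemma 6.2, $\|(q_i,g_i)\|\le2$. Also $A_0(q_i/2)$ and $B_0(g_i/2)$ are at most $D_i\le3s/2$. Since $\xi\le4s$, inequality (6) gives
$$\langle x_i,y_k\rangle\le12s,\qquad\langle x_k,g_i\rangle\le32s,\qquad\langle q_i,y_k\rangle\le32s.\tag{8}$$

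*Covering the directions.* Let $\hat x_k,\hat y_k$ be the unit vectors along $x_k,y_k$. Then $\langle\hat x_i,\hat y_k\rangle\le48s$ and $\langle\hat x_k,\hat y_k\rangle>0$. Consider the parallelograms
$$\Pi_k=\{\theta\hat x_k+\theta'\hat y_k:\ 1\le\theta,\theta'\le2\}\subset\mathbb R^b.$$
For $\theta,\phi\ge1$ we have $\|\theta\hat x_i-\phi\hat x_k\|\ge\|\hat x_i-\hat x_k\|$, and likewise for the $\hat y$'s. Expanding a square therefore gives
$$\operatorname{dist}(\Pi_i,\Pi_k)^2\ge\|\hat x_i-\hat x_k\|^2+\|\hat y_i-\hat y_k\|^2-768s.$$

Choose a maximal $30\sqrt s$-separated subset of the pairs $(\hat x_k,\hat y_k)$. If $s>1/100$, it has one element. Otherwise its parallelograms have area at least $1/2$. Their $\sqrt s$-neighborhoods are disjoint, have volume $\Omega(s^{(b-2)/2})$, and lie in the ball of radius $5$. In either case the class splits into $O(s^{-(b-2)/2})$ cells. Within a cell, the pairs $(\hat x_k,\hat y_k)$ are at most $60\sqrt s$ apart.

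*Each cell has $O(1)$ members.* Let $i,k$ be in one cell. By (8) and part 3 of Lemma 6.2, $(q_i,g_i)$ is within $O(\sqrt s)$ of $\alpha(x_i,y_i)/2$ for some $\alpha\in[2^{-8},1]$. Hence it is within $O(\sqrt s)$ of $(\theta x_k,\theta'y_k)$ for some $\theta,\theta'\in[2^{-10},1]$. Thus
$$\theta\langle x_k,g_i\rangle+\theta'\langle q_i,y_k\rangle=\theta\theta'\sigma_k+D_i-\langle\theta x_k-q_i,\ \theta'y_k-g_i\rangle\ge-O(s).$$
Together with (8), this shows that both products on the left are $O(s)$ in absolute value.

On the indices of the cell, define the matrix
$$J_{ik}=\langle x_k,g_i\rangle+\langle q_i,y_k\rangle-2D_i-\sigma_k/4.$$
It has rank at most $2b+2$, and its entries have absolute value $O(s)$. Part 2 of Lemma 6.2 gives $J_{ii}\ge s/8$. For $i<k$, the point $(q_i,g_i)$ already belongs to $\mathcal D$ at step $k$, so (7) gives $J_{ik}<0$.

The columns of $J$ are therefore $s/8$-separated in the maximum norm. They lie in a ball of radius $O(s)$ in a space of dimension at most $2b+2$. By volume comparison, there are $O(1)$ of them.

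Finally, multiply the bound for one class by the numbers of classes, stages, pairs $(a,c)$ and calls per probe. These four factors total $O(\log^5(1/\nu))$. ∎

**Lemma 6.4** (Elimination). *The loop in Algorithm 1 stops after $O(\delta/(\beta^2\gamma))$ iterations, and then $\|\bar v-v^*\|\le1/4$.*

*Proof.* **Weights.** A plausible point has $\langle x,y\rangle\ge0$. Hence every $z\in Z_j$ satisfies
$$\langle x,y\rangle\ge-\nu/2,\qquad\delta\|z\|^2+\nu/2\le W(z)\le2.\tag{9}$$
For plausible $z$ and $z'$, apply (3) to $(x,y')$ and to $(x',y)$. Adding the results gives
$$\langle x,y'\rangle+\langle x',y\rangle\le4\langle x,y\rangle+4\langle x',y'\rangle+\delta\|z\|\|z'\|+2\nu.$$
Rounding to the net costs less than a further $\nu$. So whenever each of $z,z'$ is plausible or belongs to $Z_j$,
$$\langle x,y'\rangle+\langle x',y\rangle\le4W(z)+4W(z').\tag{10}$$

**The solution survives.** Let $z_j^\circ$ be a net point within $\nu/100$ of $z_j^*$. By Lemma 6.3 it belongs to $Z_j$ initially. Monotonicity gives $\langle x_j^*-q_j,y_j^*-g_j\rangle\ge0$. Rounding changes this by less than $\nu$, so $z_j^\circ$ is never deleted.

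By Lemma 6.1, $\sum_jW(z_j^\circ)\le2\delta+2m\nu\le3\delta$. Put $e_0=\sqrt m\,\nu/100$. For $\|p\|\le3$ we have
$$\|u^\circ-\Gamma(p)\|\le(1-\gamma)\|v^\circ-p\|+3e_0,\qquad\|v^\circ-p\|\le5.$$
Squaring shows that the point mass at $z^\circ$ satisfies (4). The feasible set is thus always nonempty, compact and convex.

**Range of the potential.** The function $\Psi$ is continuous and concave. Indeed, $V$ is concave, and $w_j^{1-\beta}G_j^\beta$ is a weighted geometric mean of positive concave functions.

We have $1\le G_j\le M^\beta=e$ and $w_j\ge1/M$. Therefore $w_j^{1-\beta}G_j^\beta\le e^2w_j$. In $\sum_zW(z)\pi_j(z)^{1-\beta}$, the terms with $\pi_j(z)\ge M^{-2}$ total at most $e^2w_j$. The other terms total at most $2e^2/M\le2e^2w_j$. So the sum over $j$ in (5) is at most $30\sum_jw_j\le90\delta$.

By (4) and (9), $\mathbb E\|v\|^2\le6$. Hence $0\le\Psi\le O(\delta)$ and $\|\bar v\|\le3$.

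**Correctness.** Suppose that $V(\pi)\le10^{-3}$. The equal mixture of $\pi$ and the point mass at $z^\circ$ is feasible, and its variance is at least $\frac14\|v^\circ-\bar v\|^2$. Since $\pi$ maximizes $\Psi$,
$$\tfrac14\,10^5\delta\,\|v^\circ-\bar v\|^2\le90\delta+100\delta.$$
Thus $\|v^\circ-\bar v\|<0.09$, and $\|\bar v-v^*\|\le1/4$.

**Deleted weight.** Suppose instead that $V(\pi)>10^{-3}$. Put $c_j=\mathbb E\langle x_j-\bar x_j,y_j-\bar y_j\rangle$. Taking $p=\bar v$ in (4) gives $\mathbb E\|u-\bar u\|^2\le(1-\gamma)V(\pi)+m\nu$. By (2),
$$\sum_jc_j\le-\gamma/4000+m\nu.\tag{11}$$

Averaging (10) over two independent samples gives $\langle\bar x_j,\bar y_j\rangle\le4w_j$. By Lemma 6.2 and (9), the point $\hat z_j=(q_j,g_j)$ is plausible and satisfies
$$W(\hat z_j)\le12w_j+4\delta\|\bar z_j\|^2+\nu\le16w_j.$$
It also satisfies
$$\mathbb E\langle x_j-q_j,y_j-g_j\rangle=c_j+\langle\bar x_j-q_j,\bar y_j-g_j\rangle\le c_j+\nu.$$

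Let $U_j$ be the set deleted in line 6. Outside $U_j$, the product $\langle x-q_j,y-g_j\rangle$ is at least $-\nu$. On $U_j$ it is at least $-\nu-4W(z)-64w_j$, by (9) and (10). Therefore
$$-c_j\le2\nu+64\,\mathbb E\big[(W+w_j)\mathbf 1_{U_j}\big].$$
Summing over $j$ and using (11) yields
$$\sum_j\mathbb E\big[(W+w_j)\mathbf 1_{U_j}\big]=\Omega(\gamma).\tag{12}$$

**Decrease of the potential.** Let $\pi'$ be the next maximizer, and put $\pi''=(\pi+\pi')/2$. Both are feasible for the current problem. For $z\in U_j$ we have $\pi'_j(z)=0$, so
$$\pi_j''(z)^{1-\beta}-\tfrac12\pi_j(z)^{1-\beta}=\tfrac12(2^\beta-1)\pi_j(z)^{1-\beta}\ge\tfrac\beta3\pi_j(z).$$
At $\pi''$, the first block term of (5) thus exceeds the average of its values at $\pi$ and $\pi'$ by at least $\frac\beta3\mathbb E[W\mathbf 1_{U_j}]$.

Similarly, $G_j''\ge\frac12(G_j+G_j')+\frac\beta3\pi_j(U_j)$. The derivative of $t^\beta$ on $[1,e]$ is at least $\beta/e$, and $(w_j'')^{1-\beta}\ge w_j/4$. By concavity of the geometric mean, the second block term exceeds its average by at least $\beta^2w_j\pi_j(U_j)/33$.

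By (12) and the concavity of $V$,
$$\Psi(\pi)\ge\Psi(\pi'')\ge\tfrac12\big(\Psi(\pi)+\Psi(\pi')\big)+\Omega(\beta^2\gamma).$$
The maximum therefore drops by $\Omega(\beta^2\gamma)$ in each iteration. Its range is $O(\delta)$, which proves the lemma. ∎

**Completion of the proof.** By Lemma 6.4, $\Gamma(\bar v)$ is within $1/4$ of $u^*$ in the new variables. It is therefore within $r/2$ in the original variables. Put $\Lambda=\log(m\kappa)$. The lemmas give, for $\gamma\le\delta\le1$,
$$\mathcal C(\gamma)\le\lceil\log_2(4/\delta)\rceil\,\mathcal C(\delta)+O\big((\delta^{-(b-2)/2}+\delta/\gamma)\Lambda^5\big).\tag{13}$$

For $b\ge3$, take $\delta=\gamma^{2/b}$. Both terms in the inner parentheses then equal $T_0:=\kappa^{1/2-1/b}$.

- If $b\ge4$, plain iteration gives $\mathcal C(\delta)\le\lceil T_0\rceil$.
- If $b=3$, apply (13) once more to the pair $(\delta,\sqrt\delta)$, and use plain iteration for $\sqrt\delta$. This gives $\mathcal C(\delta)=O(T_0\Lambda^5)$.

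In both cases $\mathcal C(\gamma)=O(T_0\Lambda^6)$.

For $b=2$, put $k=\lceil\sqrt{\log\kappa}\,\rceil$ and apply (13) along the sequence $\gamma,\gamma^{1-1/k},\dots,1$. This gives
$$\mathcal C(\gamma)\le O(\log\kappa)^k\,\gamma^{-1/k}\Lambda^5=\kappa^{o(1)}\Lambda^5.$$

To solve (1), start from $u_0=x_0-\nabla F(x_0)$, which is within $(1+1/\gamma)r$ of $u^*$. After $O(\log(\kappa/\epsilon))$ halvings, the current point $u$ is within $\epsilon r/2$ of $u^*$. Return $\hat x=\mathrm{prox}_R(u)$. ∎

### 6.2 Proof of Theorem 4.3

Let $T$ be a large integer. Let $Q$ be a power of two with $2\cdot9^bT\le Q<4\cdot9^bT$.

**A cone that stores signs.** Let $\mathcal E$ be a maximal $5\rho$-separated subset of the unit sphere of $\mathbb R^{b-1}$. We call its elements *sites*. It is also a $5\rho$-net, so we may choose $\rho=\Theta(Q^{-1/(b-2)})$ with $\rho\le1/100$ and $|\mathcal E|\ge Q$. Number $Q$ of the sites by $1,\dots,Q$.

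For each site $e$, fix a unit vector $e^\perp$ orthogonal to it. For $\varepsilon\in\{\pm1\}$, define vectors in $\mathbb R^b$ by
$$X(e,\varepsilon)=(e+\varepsilon\rho e^\perp,\ 1),\qquad Y(e,\varepsilon)=(e-\varepsilon\rho e^\perp,\ \rho^2-1).$$
Call the first $b-1$ coordinates of a vector its *horizontal part*. The inner product of an $X$ and a $Y$ equals $2\rho^2$ minus half the squared distance between their horizontal parts. Hence
$$\langle X(e,\varepsilon),Y(e',\varepsilon')\rangle\ \begin{cases}=0&\text{if }e=e',\ \varepsilon=\varepsilon',\\=2\rho^2&\text{if }e=e',\ \varepsilon\ne\varepsilon',\\\in[-2,0]&\text{if }e\ne e'.\end{cases}\tag{14}$$

Given signs $(\varepsilon_e)_{e\in\mathcal E}$, let $\mathcal K$ be the cone generated by the axis $(0,1)$ and all vectors $X(e,\varepsilon_e)$. By (14), $Y(e,\varepsilon_e)$ belongs to the normal cone of $\mathcal K$ at $X(e,\varepsilon_e)$.

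**Lemma 6.5** (Locality). *For each $w\in\mathbb R^b$ there is a set of at most $9^b$ sites, depending only on $w$, whose signs determine the projection of $w$ onto $\mathcal K$.*

*Proof.* Take the sites within $19\rho$ of the normalized horizontal part of $w$, and take none if that part is zero. By volume comparison there are at most $9^b$ of them. It suffices to show that the projection lies in the subcone generated by their vectors and the axis. It then equals the projection onto that subcone.

Consider a nonzero boundary point $p$ of $\mathcal K$ and a nonzero normal at $p$. The normal has a nonzero horizontal part, so after scaling it is $(\omega,-t)$ with $\|\omega\|=1$. Some generator has horizontal part within $6\rho$ of $\omega$, so $t>0$. Thus $p$ is a nonnegative combination of those vectors $X(e,\varepsilon_e)$ whose horizontal parts maximize the inner product with $\omega$.

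All horizontal parts of the $X$'s have the same norm. The maximizers are therefore the nearest to $\omega$, and lie within $6\rho$ of it. For every $\theta\ge0$, the normalized horizontal part of $p+\theta(\omega,-t)$ is then within $12\rho$ of $\omega$. It is thus within $19\rho$ of every site used in $p$.

If $w\notin\mathcal K$, apply this to its projection $p$ and the normal $w-p$. If $w\in\mathcal K$, subtract the largest multiple of the axis that keeps it in $\mathcal K$, and apply it with $\theta=0$ to the remainder $p$. In both cases $p=0$ is immediate. ∎

**The instances.** Put
$$H=4(T+1),\qquad\lambda=\lceil C\log_2Q\rceil,\qquad\ell=2\lambda\log_2Q,\qquad k=\lceil2H\ell\lambda/\rho^2\rceil.$$
Take the constant $C$ large enough that
$$k\le Q^\lambda,\qquad Q^\lambda\ge320,\qquad Hk\ell\,2^{-\lambda}\le1/10.$$
Let $\mathbb F$ be the field with $Q^\lambda$ elements. Identify $\mathbb F$ with the strings in $[Q]^\lambda$, and identify $\mathbb F^2$ with $\{\pm1\}^\ell$. Fix a set $I\subset\mathbb F$ of size $k$.

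The blocks are indexed by
$$(t,c,l,i,a)\in[H]\times I\times[\ell]\times[\lambda]\times\mathbb F,$$
and $t$ is called the *layer*. Thus $m=\exp(O(\log^2T))$.

Fix a pointer $s_0\in\mathbb F^2$, and draw $s_1,\dots,s_H\in\mathbb F^2$ independently and uniformly. Write $s_{t-1}=(s',s'')$. A block $(t,c,l,i,a)$ is *active* if $a=s'+cs''$. Its *active site* is the $i$-th digit of $s''$.

For fixed $(t,c,l)$, the $\lambda$ active sites form a *group*. Different groups lie in different blocks. Choose the signs of all sites in all blocks uniformly, subject to one constraint per group: the product of its signs equals the $l$-th sign of $s_t$. Let $R_j$ be the indicator of the resulting cone in block $j$.

Associate a pair $z=(x,y)$ with each instance. In an active block with active site $e$, put $(x_j,y_j)=(X(e,\varepsilon_e),Y(e,\varepsilon_e))$. In all other blocks put $(0,0)$. Then $y\in\partial R(x)$ and $\langle x,y\rangle=0$. Moreover $\|z\|^2\le5Hk\ell\lambda$, and $\|x\|$ does not depend on the instance.

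**One function $F$ for all instances.** Put $\gamma=\rho^2/(20H\ell\lambda)$. We claim that any two associated pairs satisfy
$$\langle x,\tilde y\rangle\ge\gamma\|z-\tilde z\|^2.\tag{15}$$

First suppose that the two instances have the same pointers. Their active sites coincide. Each active site with differing signs contributes $2\rho^2$ to the left side and $8\rho^2$ to $\|z-\tilde z\|^2$. All other blocks contribute zero to both, so (15) holds.

Otherwise, let $t$ be the first index with $s_t\ne\tilde s_t$. We use (14) in each layer.

- In layer $t$ the active sites coincide, and at least $k$ groups have different products. This layer contributes at least $2\rho^2k$.
- Any other layer with equal incoming pointers contributes a nonnegative amount.
- In a layer with different incoming pointers, $s'+cs''=\tilde s'+c\tilde s''$ holds for at most one $c$. At most $\ell\lambda$ blocks are active in both instances, so the layer contributes at least $-2\ell\lambda$.

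Therefore
$$\langle x,\tilde y\rangle\ge2\rho^2k-2H\ell\lambda\ge\rho^2k\ge\gamma\|z-\tilde z\|^2,$$
which proves (15).

We use the following theorem of Taylor, Hendrickx, and Glineur (2017). Let $0\le\mu<L$. Finitely many triples $(x_i,g_i,\varphi_i)$ are the points, gradients and values of an $L$-smooth, $\mu$-strongly convex function if and only if, for all $i,j$,
$$\varphi_i-\varphi_j-\langle g_j,x_i-x_j\rangle\ge\frac{\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}L\langle g_i-g_j,x_i-x_j\rangle}{2(1-\mu/L)}.$$

Apply it to the triples $(x,-y,0)$, with $\mu=\gamma$ and $L=1/\gamma$. The left side is $\langle x,\tilde y\rangle$. The right side is at most $\gamma\|z-\tilde z\|^2/(2(1-\gamma))$, so (15) suffices. We obtain a single $F$ with $\nabla F(x)=-y$ for every associated pair. Since $y\in\partial R(x)$, the associated $x$ is the minimizer $x^*$ of its instance.

The condition number is $\gamma^{-2}=O(T^{2b/(b-2)}\log^6T)$. It is at most $\kappa$ for some $T=\Omega(\kappa^{1/2-1/b}/\log^3\kappa)$.

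**Each call advances at most one layer.** Fix the algorithm's random bits. The proximal mapping is a projection for every step size. By Lemma 6.5, we may answer each call by revealing at most $9^b$ signs per block. At most $Q/2$ sites of any block are then read in total.

Generate the signs as they are read. A new sign is uniform unless it completes a group, in which case the group's constraint determines it. This produces the correct distribution.

Define an *ideal process* in the same way, except that call number $\tau$ enforces constraints only in layers $t\le\tau$. Couple the two processes by using the same pointers and uniform signs. They agree unless, in the ideal process, a group in some layer $t$ is completed during the first $t-1$ calls.

In the ideal process, the first $\tau$ answers depend only on $s_0,\dots,s_\tau$ and independent uniform signs. The sites read in the first $t-1$ calls are therefore independent of $s_{t-1}=(s',s'')$.

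Fix a group index $(t,c,l)$ with $t\ge2$. Condition on the sites read in those calls and on $a=s'+cs''$. The digits of $s''$ remain independent and uniform. The group has thus been completely read with probability at most $2^{-\lambda}$. By a union bound, the processes differ with probability at most $Hk\ell2^{-\lambda}\le1/10$.

In the ideal process, the output $\hat x$ is independent of $s_{T+1},\dots,s_H$. Let $\mathcal A$ be the set of active blocks in layers $t\ge T+2$. These blocks carry three quarters of $\|x^*\|^2$. Success therefore requires
$$\|\hat x\|\le2\|x^*\|,\qquad\|\hat x_{\mathcal A}\|^2\ge\Big(\frac{\sqrt3}2-\frac12\Big)^2\|x^*\|^2\ge\tfrac18\|x^*\|^2.$$
Given $\hat x$, each block in these layers is active with probability $1/|\mathbb F|$. By Markov's inequality, the ideal process succeeds with probability at most $32/|\mathbb F|\le1/10$. The true success probability is at most $1/5$. ∎

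### 6.3 Proofs of Corollaries 4.2 and 4.4

**Corollary 4.2.** Regard each $f_i$ as a function on $\mathbb R^b$. Let $Ex$ list the restrictions of $x$ to the $n$ supports, so that $\|E\|^2\le\Delta n$. The function $f_i^*-\|\cdot\|^2/(2L)$ is closed and convex. Let $r_i$ be its conjugate. Then
$$f_i(w)=\min_p\Big\{r_i(p)+\frac L2\|w-p\|^2\Big\}.$$
Minimizing $nP$ is thus equivalent to minimizing $\tilde F(p)+\sum_ir_i(p_i)$, where
$$\tilde F(p)=\min_x\Big\{nR(x)+\frac L2\|Ex-p\|^2\Big\}.$$

The function $\tilde F$ is known to the master. Its conjugate is $(nR)^*(E^\top y)+\|y\|^2/(2L)$, which is $(1/L)$-strongly convex and $(\Delta/\mu+1/L)$-smooth. So $\tilde F$ has condition number at most $\kappa$, and Theorem 4.1 applies with $m=n$.

Start from the point with blocks $w_i-\nabla f_i(w_i)/L$, where $w=Ex_0$. It is within $\|E\|r$ of the optimal $p$. At the end, recover $x$ as the minimizer in the definition of $\tilde F(p)$. This map is $L\|E\|/(n\mu)$-Lipschitz, so relative accuracy $\epsilon/\kappa$ in $p$ suffices.

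It remains to simulate the proximal calls. The graph of $\partial r_i$ is exactly
$$\{(w-\nabla f_i(w)/L,\ \nabla f_i(w)):\ w\in\mathbb R^b\}.$$
Every gradient evaluation therefore gives an exact graph point. The answer to a call at $p$ with step $\eta$ corresponds to the minimizer of
$$\tfrac12\|w-p\|^2+(\eta-1/L)f_i(w).$$
This function is $\min(1,\eta L)$-strongly convex and $\max(1,\eta L)$-smooth. Every step used by the algorithm has $|\log(\eta L)|=O(\log(n\kappa))$.

In a halving problem of radius $r'$, it is enough to return a graph point within $r'/\mathrm{poly}(n\kappa)$ of the exact answer:

- For probes, this is stated in Lemma 6.2.
- For recentering, the proof of Lemma 6.1 uses only $\|u'-u_\delta\|\le\delta r'$, while the algorithm attains half of this.
- For plain iteration, errors of $\gamma r'/20$ per call accumulate to less than $(\frac12-\frac1e)r'$.

The final call has slack $\epsilon r/2$ by construction. In the normalized variables, all radii in the recursion are within a factor $\exp(\mathrm{polylog}(n\kappa/\epsilon))$ of the initial radius. The distance from the first graph point to any required answer obeys the same upper bound. The ellipsoid method in $\mathbb R^b$, run for all $i$ simultaneously, thus simulates each call in $\mathrm{polylog}(n\kappa/\epsilon)$ passes. ∎

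**Corollary 4.4.** Take $F$ and the cones $\mathcal K_j$ from Section 6.2, with $L=1/\gamma$ and $n=m$. Define
$$f_j(w)=\frac L2\operatorname{dist}(w_j,\mathcal K_j)^2,\qquad R=\frac1n\Big(F^*-\frac{\|\cdot\|^2}{2L}\Big)^*.$$
The losses are $L$-smooth and have disjoint supports, so $\Delta=1/n$. The regularizer is the same for all instances and is $(\gamma/n)$-strongly convex. Hence $\Delta L/\mu=\gamma^{-2}\le\kappa$. One projection onto each cone simulates a pass.

If $(x,y)$ is the associated pair, the optimality conditions show that the minimizer is $w^*=x+\gamma y$. We have $\|y\|\le\|x\|$ and $\gamma\le1/5$. Thus $\|\hat w-w^*\|\le\frac14\|w^*\|$ implies $\|\hat w-x\|\le\frac12\|x\|$, and Theorem 4.3 gives the bound. ∎
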